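# Sample-Path Optimality of Myopic Spectrum Access on Identical Channels with Frozen Information States

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ai and Abouzeid made opportunistic spectrum access with sensing errors tractable by freezing the information state of every unselected channel. For identical channels, their Gittins index policy reduces to a rule that counts failures and does not involve the discount factor. We ask which other criteria this myopic rule optimizes. Consider any number of identical two-state channels in the frozen model, with acknowledgement feedback, either sign of correlation, and initial beliefs between the two one-step probabilities of being idle. We prove that the myopic rule can be coupled with any other policy so that it has delivered at least as many packets at all times simultaneously. We also prove that, for identical rested arms with a stochastically monotone kernel and a nondecreasing reward, the myopic rule maximizes expected reward at every horizon. Finally, for identical, positively correlated, initially stationary channels that do not freeze, the rule remains sample-path optimal as long as the horizon does not exceed the number of channels.

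**Index Terms:** Multi-armed bandit (MAB), myopic policy, opportunistic spectrum access (OSA), sensing errors, stochastic ordering.

## I. INTRODUCTION

In OSA, a secondary user selects one of several Markovian channels in each slot and learns about it through acknowledgements (ACKs). Since unselected channels keep evolving, this is a restless bandit problem. Ai and Abouzeid [1] replace it by a classic MAB problem by freezing the information states of unselected channels. The Gittins index rule [2] then maximizes expected discounted throughput. For identical channels they obtain a rule that needs only one counter per channel, the number of failures since the last ACK [1, Theorem 5].

That rule has a feature which its derivation does not explain. Index theory relies on geometric discounting and fails in general without it [3], yet the discount factor has disappeared from the answer. Is the rule also optimal for a session of fixed length? Does it maximize the probability that a file arrives on time, or that every packet of a stream meets its own deadline? We show that in the frozen model it does all of these at once.

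The closest earlier results fall into three groups. First, under geometric discounting, monotonicity of the index gives myopic optimality for arms of two types [4], for one-dimensional diffusions [5], and for suitably ordered hidden Markov arms [6]. Second, finite horizons have been treated for arms whose hidden type never changes [7], [8]. In that setting Nouiehed and Ross [9] conjectured that myopic play stochastically maximizes the number of wins at a fixed time, and Chen, Lin, and Zhang [10] proved this for two arms. Stochastic optimality is also known in single-server scheduling [11], where a completed job leaves instead of being renewed. Third, for restless channels, the myopic rule maximizes expected throughput under perfect sensing and positive correlation [12]. With sensing errors, it does so for two channels under a bound on the false alarm probability [13], and for more channels under further parameter conditions [14].

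Here the hidden states change with use, and we order the entire ACK process rather than its mean or one marginal. To our knowledge, the following three results are new.

1. For identical rested arms with a stochastically monotone kernel and a nondecreasing reward, the myopic rule is optimal for every nonincreasing summable discount sequence (Theorem 1).
2. For identical frozen two-state channels with ACK feedback, started in the range that all beliefs occupy after one use, it is sample-path optimal (Theorem 2). This is the main result. It needs no bound on sensing errors and covers negative correlation, for which the index formulas of [1] assume nearly perfect sensing.
3. For identical, positively correlated, initially stationary channels, the frozen model bounds the restless problem from both sides (Theorem 4).

Our proof of Theorem 1 adds a monotone coupling to the interchange method of [15]. The use of unnormalized prior weights goes back to [8], and conditioning on a hidden channel state appears in [12], [13].

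Section II gives the model. Sections III and IV treat expected reward and sample paths, respectively. Section V returns to restless channels, and Section VI concludes.

## II. SYSTEM MODEL

There are $n$ independent channels of unit bandwidth. Each has states $0$ (idle) and $1$ (busy) and the same transition matrix $P=[p_{jk}]$, with $0<p_{00},p_{10}<1$. Put $\rho=p_{00}-p_{10}$.

One channel is selected per slot. It returns an ACK with probability $\lambda\in(0,1]$ if it is idle, and never if it is busy. The value of $\lambda$ is determined by the sensor and the access rule. A *policy* selects channels using past ACKs and private randomness. A deterministic policy is called a *tree*.

The information state, or *belief*, of a channel is its conditional probability $x$ of being idle. For the selected channel, it becomes $p_{00}$ after an ACK, and otherwise

$$f(x)=\frac{p_{00}(1-\lambda)x+p_{10}(1-x)}{1-\lambda x}. \tag{1}$$

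In the *restless model*, every other belief moves to $\Gamma(x)=p_{10}+\rho x$. In the *frozen model* of [1], the other beliefs do not move. Equivalently, each channel has its own independent stream of outcomes, and selecting the channel consumes the next one.

Let $I$ be the closed interval with endpoints $p_{00}$ and $p_{10}$. It contains the stationary idle probability $\bar x$ and the belief of every channel that has been used. For $\lambda<1$, the map $f$ is strictly increasing and convex if $\rho>0$, and strictly decreasing if $\rho<0$. For $\lambda=1$ it is constant. In all cases it has a unique fixed point $x^*\in I$, with $f(x)>x$ for $x<x^*$ and $f(x)<x$ for $x>x^*$.

A policy is *myopic* if it always selects a channel of largest belief. In the frozen model, all myopic policies produce the same law of ACKs, because the next outcome and the next multiset of beliefs do not depend on how a tie is broken.

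We record outcomes as a binary word $w$, with $1$ for an ACK, and let $N_w(t)$ count the ones among its first $t$ letters. A function $F$ of the first $T$ letters is *increasing* if $F(w)\ge F(w')$ whenever $N_w(t)\ge N_{w'}(t)$ for all $t\le T$. Discounted throughput over $T$ slots is increasing. So is the indicator that the $k$th packet arrives by its deadline $t_k\le T$ for every $k$ in a given set.

For finite signed measures on words, write $\mu\succeq_T\nu$ if $\int F\,d\mu\ge\int F\,d\nu$ for every such $F$. Write $\mu\succeq\nu$ if this holds for all $T$. By Strassen's theorem [16], two probability laws on a finite partially ordered set are ordered on increasing functions exactly when they admit an ordered coupling. Compactness extends this to infinite words. Thus, for probability laws, $\mu\succeq\nu$ means that there are $w\sim\mu$ and $w'\sim\nu$ on one probability space with

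$$N_w(t)\ge N_{w'}(t)\quad\text{for all }t,\text{ almost surely.} \tag{2}$$

A policy whose law dominates that of every other policy is *sample-path optimal*. The coupling need not give the two policies the same channel realizations.

## III. OPTIMALITY AT EVERY HORIZON

We begin with expected reward, where the channel structure is not needed. Consider $n$ rested arms with a common closed state space $\mathcal X\subseteq\mathbb R$ and a common transition kernel. The kernel is *stochastically monotone* if the law of the next state is stochastically nondecreasing in the current state.

**Theorem 1:** Suppose that the kernel is stochastically monotone and that $r:\mathcal X\to\mathbb R$ is bounded and nondecreasing. Let $\gamma_0\ge\gamma_1\ge\cdots\ge0$ be summable, and let playing an arm in state $x$ in slot $t$ earn $\gamma_t r(x)$. Then always playing an arm in the highest state maximizes expected total reward.

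*Proof:* By truncation, assume $\gamma_t=0$ for $t\ge T$, and use induction on $T$. Generate transitions from independent uniform variables through the quantile function, so that common noise preserves the order of states. Allowing policies to see past noise does not change the optimal value of this Markov decision process.

Let arm 1 be in a highest state $x$, and let arm 2 be in a state $y<x$. We show that playing arm 1 first is at least as good as playing arm 2 first. Ties are immaterial by symmetry.

For a noise sequence $\omega$, let $X_k(\omega)\ge Y_k(\omega)$ be the trajectories from $x$ and $y$, and put

$$\tau(\omega)=T\wedge\min\{k\ge1:Y_k(\omega)\le x\}.$$

Take independent sequences $\omega,\omega'$, with corresponding times $\tau,\tau'$. Policy B plays arm 2 for $\tau$ slots with noise $\omega$, then arm 1 for $\tau'$ slots with noise $\omega'$, and then continues myopically. Policy A does the same with the two arms exchanged.

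Policy B is myopic in slots $1,\dots,T-1$. This is clear during its first block. If the second block starts before the horizon, then $x$ is again a highest state, and $X_k(\omega')\ge Y_k(\omega')>x$ for $1\le k<\tau'$. By induction, B is optimal among policies that start with arm 2.

At time $\tau+\tau'$, the two arms are in states $(X_\tau(\omega),Y_{\tau'}(\omega'))$ under A and $(X_{\tau'}(\omega'),Y_\tau(\omega))$ under B. Exchanging $\omega$ and $\omega'$ shows that the expected continuation rewards agree. With $D_k=r(X_k)-r(Y_k)\ge0$, the advantage of A is therefore

$$E\sum_{k<\tau}\gamma_kD_k(\omega)-E\sum_{k<\tau'}\gamma_{\tau+k}D_k(\omega')=E\sum_{k<\tau'}(\gamma_k-\gamma_{\tau+k})D_k(\omega')\ge0.\qquad\square$$

**Corollary 1:** For identical frozen two-state channels with $\rho\ge0$, the myopic rule maximizes expected throughput at every horizon. This holds for all initial beliefs and for any common memoryless feedback mechanism with a finite alphabet.

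*Proof:* Order the feedback symbols by their likelihood ratio of idle to busy. The symbol is stochastically nondecreasing in the belief, the posterior is nondecreasing in both, and $\Gamma$ is nondecreasing. The belief kernel is thus stochastically monotone. Apply Theorem 1 with $r(x)=\lambda x$. □

## IV. SAMPLE-PATH OPTIMALITY FOR MARKOVIAN CHANNELS

### A. Two-State Channels

An ACK proves that the channel was idle. This allows a much stronger conclusion, even when $\rho<0$ and the belief kernel is not monotone.

**Theorem 2:** In the frozen model, for every $n$, every $\lambda\in(0,1]$, either sign of $\rho$, and all initial beliefs in $I$, every myopic policy is sample-path optimal.

*Proof:* The case $\rho=0$ is trivial. See Appendix A for $\rho>0$ and Appendix B for $\rho<0$. □

A channel with counter $j$ has belief $f^j(p_{00})$. For $\rho>0$, the myopic rule therefore selects a smallest counter, as in [1]. For $\rho<0$, it prefers counters in the order $1,3,5,\dots,4,2,0$, whatever the value of $\lambda$. From zero counters, this is the prescription of [1] to stay on a channel until an ACK arrives.

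The channels must be identical. Take a memoryless channel with idle probability $c$, and a second channel with $p_{00}>c$ and belief slightly below $c$. Starting with the first is best at horizon 1, while starting with the second is best at horizon 2.

The separation principle of [1], [17] also holds on sample paths. Let $\lambda^*>0$ be the largest value of $\lambda$ permitted by the per-slot interference constraint of [1].

**Corollary 2:** Under the assumptions of Theorem 2, myopic selection with $\lambda=\lambda^*$ dominates every policy that also chooses values $\lambda_t\le\lambda^*$ from past ACKs.

*Proof:* Such a policy can be simulated at $\lambda^*$ by ignoring each ACK with probability $1-\lambda_t/\lambda^*$. The actual ACKs include the simulated ones, and Theorem 2 applies to the simulating policy. □

### B. Channels with Longer Memory

The argument for $\rho>0$ is not limited to two states. Suppose that the numbers of failures between consecutive ACKs in each channel's stream are independent, with a common mass function $g$ that is positive on $\{0,1,\dots\}$.

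**Theorem 3:** If $g(k)^2\le g(k-1)g(k+1)$ for all $k\ge1$, then selecting a smallest counter is sample-path optimal in the frozen model, from any initial counters.

*Proof:* See Appendix C. □

For example, let $P$ be a finite irreducible reversible matrix with nonnegative eigenvalues, one idle state, and at least one busy state. With $D=\operatorname{diag}(1-\lambda,1,\dots,1)$, we have $g(k)=\lambda[P(DP)^k]_{00}$. Since $P(DP)^k=P^{1/2}(P^{1/2}DP^{1/2})^kP^{1/2}$, the sequence $g$ consists of the moments of a measure on $[0,1]$. It therefore satisfies the hypothesis.

## V. CHANNELS THAT DO NOT FREEZE

Now let $\rho>0$, and start all channels at $\bar x$. Since $f(\bar x)<\Gamma(\bar x)=\bar x$, we have $x^*<\bar x$, and

$$K=\min\{k:f^k(p_{00})\le\bar x\}$$

is finite. Let $\Phi_n$ be the myopic law in the frozen model with $n$ channels, and let $\Phi_\infty$ be the same law with an unlimited supply of channels. The latter consists of independent *visits*. A visit ends at once if its first slot fails, and otherwise ends after $K$ consecutive failures.

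We consider two rules on restless channels. The *frozen rule* acts myopically on beliefs updated as in the frozen model. The *cyclic rule* makes the visits just described to the channels in cyclic order.

**Theorem 4:** Consider $n$ identical, initially stationary, restless channels with $\rho>0$ and any $\lambda\in(0,1]$.

(a) The law of the frozen rule dominates $\Phi_n$.

(b) The law of every policy is dominated by $\Phi_\infty$.

(c) For $T\le n$, the frozen rule maximizes $EF$ for every increasing function $F$ of the first $T$ outcomes.

(d) For every $T$ and every such $F$ with values in $[0,1]$, the cyclic rule is within $(T-n)^+\rho^n$ of the maximum.

*Proof:* Let $V_F(\mathbf x)$ be the myopic value of $F$ in the frozen model. We first show that it is nondecreasing on $I^n$. A system at $\mathbf x$ can simulate one at $\mathbf x'\le\mathbf x$ by keeping an ACK on channel $i$ with probability $x_i'/x_i$. The inequality between beliefs persists because $f$ is nondecreasing and at most $p_{00}$. Theorem 2 then gives $V_F(\mathbf x)\ge V_F(\mathbf x')$.

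Write $F_1,F_0$ for $F$ with its first letter fixed. Both are increasing and $F_1\ge F_0$. Hence, for any other beliefs $R$,

$$V_{F_1}(p_{00},R)\ge V_{F_0}(f(x),R). \tag{3}$$

(a) Under the frozen rule, at most one frozen belief exceeds $\bar x$, and that channel is then selected. Every unselected frozen belief thus satisfies $x\le\Gamma(x)$. It follows inductively that the true beliefs are at least the frozen ones. The true ACK probability is therefore at least the frozen one. Induction on the horizon, using (3), gives $EF\ge V_F$.

(b) Let $W_F(\mathbf x)$ be the frozen value after adding $T$ spare channels at $\bar x$. A myopic policy that breaks ties in favor of unused spares never selects any other channel of belief at most $\bar x$. So $W_F$ is unchanged by adding more spares, or by replacing any $x_j$ with $\max(x_j,\bar x)$.

Since $\Gamma(x_j)\le\max(x_j,\bar x)$, updating an unselected belief by $\Gamma$ cannot increase $W$. By induction on $T$, the restless value of any first action is at most its frozen value with spares. By Theorem 2, this is at most $W_F$. At the initial beliefs, $W_F=\int F\,d\Phi_\infty$.

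(c) The laws $\Phi_n$ and $\Phi_\infty$ agree on the first $n$ letters. Apply (a) and (b).

(d) When the cyclic rule returns to a channel, at least $n-1$ other slots have passed, so the true belief is within $\rho^n$ of $\bar x$. The law of a visit is affine in that belief. Given the past, it is therefore within total variation distance $\rho^n$ of the stationary visit law. At most $(T-n)^+$ returns occur in $T$ slots. Couple the visits successively and apply (b). □

For $T=O(\rho^{-n/2})$, the error in (d) is exponentially small in $n$. This agrees with the observation in [1] that, under positive correlation, the cost of freezing falls as channels are added.

## VI. CONCLUSIONS AND FUTURE WORK

For identical frozen two-state channels with ACK feedback and initial beliefs in $I$, one stationary rule optimizes every criterion that prefers earlier deliveries. For expected reward, independence of the horizon extends to all identical stochastically monotone arms with nondecreasing rewards.

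Our restless results require positive correlation and a stationary start, and they are exact only for $T\le n$. We also do not know whether Theorem 2 extends to feedback with two-sided errors or to the selection of several channels per slot.

## APPENDICES

### A. Proof of Theorem 2 for Positive Correlation

We start with two observations valid for both signs of $\rho$.

Let $\mathrm P(T)$ be the statement that, from all beliefs in $I$, the myopic law is $\succeq_T$ the law of every policy. Then $\mathrm P(0)$ is trivial. Fixing the first letter of an increasing function leaves an increasing function. Hence, given $\mathrm P(T-1)$, it suffices for $\mathrm P(T)$ to compare the myopic rule with policies that deviate in the first slot only.

**Lemma 1:** Fix $T$ and the initial beliefs of all channels but one. Any closed interval of initial beliefs $s\in I$ for that channel can be cut into finitely many closed pieces with the following property. Whenever a selection in the first $T$ slots is myopic for the midpoint of a piece, it is myopic after the same history for every $s$ in that piece.

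*Proof:* Until its first ACK, the channel has belief $f^k(s)$ for some $k<T$. All other beliefs that can occur lie in a finite set $\mathcal Z$ independent of $s$. Each $f^k$ is constant or strictly monotone. For the strictly monotone ones, cut at the solutions of $f^k(s)=z$, $z\in\mathcal Z$. All comparisons are then constant inside each piece and persist weakly at its endpoints. □

Now let $\rho>0$ and fix an increasing $F$. Let channel 1 have the largest belief $x$, and let channel 2 have belief $y<x$. For $s\in[y,x]$, give channel 2 the initial belief $s$. Let $D(s)$ be the myopic value of $F$ minus the value of selecting channel 2 first and then acting myopically. Clearly $D(x)=0$. We must show that $D(y)\ge0$.

Take a piece from Lemma 1, with midpoint $m<x$. Let $\sigma_A$ be the myopic tree for $m$, with ties broken by channel label. Let $\sigma_B$ select channel 2 first and then follow the same rule. These two trees compute $D$ on the whole piece. Conditioning on the initial hidden state of channel 2 gives

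$$\frac{D(s)}s=D_{\rm idle}+\frac{1-s}{s}D_{\rm busy}, \tag{4}$$

where the two coefficients are constant on the piece. If $D_{\rm busy}\ge0$ on every piece, then $D(s)/s$ is nonincreasing on $[y,x]$, and the proof is complete.

Condition on channel 2 starting busy, and give both trees the same outcome streams. The first outcome of channel 2 is then $0$. Below, beliefs are those computed by the trees.

*Case 1: $m\ge x^*$.* Let $W$ be the word that $\sigma_A$ obtains from other channels before it first selects channel 2. Tree $\sigma_B$ first obtains $0$, after which channel 2 has belief $f(m)\le m$. It therefore makes the same selections and also obtains $W$.

Once $\sigma_A$ has selected channel 2, the two trees have the same beliefs and stream positions. Their words are thus $W0U$ and $0WU$ for a common $U$. If $W$ is infinite, they are $W$ and $0W$. In either case the first word has at least as many ACKs at every time.

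*Case 2: $m<x^*\le x$.* Here $\lambda<1$, since otherwise $x^*=p_{10}$. The largest belief among the other channels never falls below $x^*$, while $m,f(m)<x^*$. The words are $W$ and $0W$.

*Case 3: $x<x^*$.* A channel selected at belief at least $x$ has belief above $x$ forever after. Tree $\sigma_A$ therefore outputs the whole stream $W$ of channel 1. Tree $\sigma_B$ outputs either $0W$ or $0W'$, where $W'$ is the remaining stream of channel 2. That stream starts from idle probability $p_{10}\le x$. Since $\rho>0$, it can be coupled below $W$ letter by letter.

In all cases $D_{\rm busy}\ge0$. □

### B. Proof of Theorem 2 for Negative Correlation

Let $\rho<0$, so that $I=[p_{00},p_{10}]$. A failure can now lift a poor channel above all the others, and the preceding coupling breaks down. We instead prove a stronger inequality together with $\mathrm P(T)$.

*1) Notation.* A nonnegative row vector $a=(a_0,a_1)\ne0$ has mass $|a|=a_0+a_1$ and belief $\hat a=a_0/|a|$. All beliefs below lie in $I$. Put

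$$M=\operatorname{diag}(1-\lambda,1)P,\qquad o=(p_{00},p_{01}),\qquad v=(p_{10},p_{11}),\qquad p(a)=\lambda a_0.$$

A failure maps $a$ to $aM$, whose belief is $f(\hat a)$. An ACK maps it to $p(a)o$. By the Cayley–Hamilton theorem,

$$M^2=\alpha M+\beta\,\mathrm{Id},\qquad \alpha=\operatorname{tr}M>0,\qquad \beta=-\det M\ge0, \tag{5}$$

and $1-\alpha-\beta=\lambda p_{10}>0$. In particular, $f^{k+2}(x)$ lies between $f^k(x)$ and $f^{k+1}(x)$. Hence

$$x\le x^*\quad\Longrightarrow\quad f^k(x)\ge x\ \text{ for all }k. \tag{6}$$

Let $\langle a^1,\dots,a^n\rangle$ be the myopic law from the corresponding beliefs, multiplied by $\prod_i|a^i|$. It is symmetric and homogeneous in each entry, and we set it to zero if an entry is zero. The letter $R$ denotes the list of remaining entries.

Let $Z$ and $S$ be the operators on measures that prefix the letters $0$ and $1$, respectively. We use two facts:

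- If $\mu\succeq_T0$, then $Z\mu\succeq_{T+1}0$ and $S\mu\succeq_{T+1}0$.
- If $\nu$ is a nonnegative measure and $W$ is a product of $Z$'s and $S$'s, then $(WZ-ZW)\nu\succeq0$.

If $\hat a$ is a largest belief, then

$$\langle a,R\rangle=p(a)S\langle o,R\rangle+Z\langle aM,R\rangle. \tag{7}$$

Define

$$c(a)=p(aM)-\alpha p(a)=\lambda(p_{10}a_1-p_{11}a_0)\ge0,$$

$$\Delta=1-\alpha Z-\beta Z^2,\qquad \ell_a=p(a)+c(a)Z,\qquad J_a=\sum_{k\ge0}p(aM^k)Z^kS.$$

The operator $J_a$ describes playing the channel until its first ACK. By (5),

$$\Delta J_a=\ell_aS,\qquad \ell_a=p(a)\Delta+Z\ell_{aM}. \tag{8}$$

The power series $\Delta^{-1}$ has nonnegative summable coefficients. Finally, let $[a,b]=a_0b_1-a_1b_0$, which is nonnegative when $\hat a\ge\hat b$. Direct calculation gives

$$p(a)\,bM-p(b)\,aM=c(b)\,a-c(a)\,b=\lambda[a,b]\,v, \tag{9}$$

$$p(a)c(b)-p(b)c(a)=\lambda^2p_{10}[a,b]. \tag{10}$$

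*2) Two lemmas.*

**Lemma 2:** If $a'-a$ has nonnegative coordinates, then $\langle a',R\rangle-\langle a,R\rangle$ is a nonnegative measure.

*Proof:* The case $a=0$ is trivial. Otherwise fix $T$. By Lemma 1, the segment from $a$ to $a'$ splits into finitely many closed pieces, on each of which one tree is myopic. Under a fixed tree, the weight of each word of length $T$ is linear in the vector, with nonnegative coefficients. □

Define

$$X(b;R)=\Delta\langle b,R\rangle-\ell_bS\langle o,R\rangle,\qquad Y(a,b;R)=\ell_a\langle b,R\rangle-\ell_b\langle a,R\rangle.$$

**Lemma 3:** Assume $\mathrm P(T)$. If $\hat b\le\hat a\le x^*$, then $Y(a,b;R)\succeq_T0$.

*Proof:* Take the myopic tree for $(a,R)$ that breaks ties in favor of the first channel and then by label. Before selecting that channel, it obtains at most one ACK from each other channel, since $p_{00}\le\hat a$. The word $W$ produced up to then is therefore almost surely finite. By (6), the tree then stays on the first channel until an ACK arrives. Its subsequent law $\nu_W$ depends only on $W$.

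Run this tree with $b$ in place of $a$. Its law has the form

$$L(b)=\sum_Wq_W\,WJ_b\nu_W,$$

where the weights $q_W\ge0$ do not depend on $b$. We have $L(a)=\langle a,R\rangle$, and $\langle b,R\rangle\succeq_TL(b)$ by $\mathrm P(T)$. Since $\ell_a$ has nonnegative coefficients, (8) and (10) give

$$Y(a,b;R)\succeq_T\ell_aL(b)-\ell_bL(a)=\lambda^2p_{10}[a,b]\sum_Wq_W(WZ-ZW)\Delta^{-1}S\nu_W\succeq0.\qquad\square$$

*3) The stronger inequality.* Call $(b;R)$ *low* if $\hat b\le x^*$ and $\hat b\le f(\hat r)$ for every $r$ in $R$. Let $\mathrm Q(T)$ be the statement that $X(b;R)\succeq_T0$ for all low pairs. Since $p(b)+c(b)=(1-\alpha-\beta)|b|$, the measure $X$ has total mass zero, so $\mathrm Q(0)$ holds.

We need three identities. First, suppose every $f^k(\hat b)$, $k\ge0$, is at least every belief in $R$. Then $\langle b,R\rangle=J_b\langle o,R\rangle$, so

$$X(b;R)=0. \tag{11}$$

Second, suppose $\hat a$ is largest in $(a,b,R)$. By (7) and (8),

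$$X(b;a,R)=\ell_aS\langle b,o,R\rangle-\ell_bS\langle a,o,R\rangle+ZX(aM;b,R).$$

Substituting $\ell_aS=S\ell_a-c(a)(SZ-ZS)$, and likewise for $b$, gives

$$\begin{aligned}X(b;a,R)={}&S\,Y(a,b;o,R)+Z\,X(aM;b,R)\\&+(SZ-ZS)\big(c(b)\langle a,o,R\rangle-c(a)\langle b,o,R\rangle\big).\end{aligned} \tag{12}$$

Third, if $\hat a$ is largest in $(a,R')$, then (7) and (8) give

$$Y(a,b;R')=p(a)X(b;R')+Z\,Y(aM,b;R'). \tag{13}$$

Assume $\mathrm P(T-1)$ and $\mathrm Q(T-1)$. We prove $\mathrm Q(T)$. Let $(b;a,R)$ be low, with $\hat a$ largest in $(a,R)$. If $\hat a\le\hat b$, then (6) and (11) apply. Otherwise use (12). Its last term is $\succeq0$ by (9) and Lemma 2. It remains to show that $Y(a,b;o,R)$ and $X(aM;b,R)$ are $\succeq_{T-1}0$.

*Case 1: $\hat a\le x^*$.* Lemma 3 applies to $Y$, and $X(aM;b,R)=0$ by (6) and (11).

*Case 2: $\hat a>x^*$.* The pair $(aM;b,R)$ is low, because $f$ is nonincreasing and $\hat a$ is largest. So $\mathrm Q(T-1)$ applies to $X(aM;b,R)$. For $Y$, use (13) with $R'=(o,R)$. The pair $(b;o,R)$ is low because $f(p_{00})\ge x^*$, so $\mathrm Q(T-1)$ covers the first term. Lemma 3 covers the second, since $\hat b\le f(\hat a)\le x^*$.

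This proves $\mathrm Q(T)$.

*4) The first-slot deviation.* We now prove $\mathrm P(T)$. Let $\hat a$ be the largest belief, and suppose that a policy first selects a channel $b$ with $\hat b<\hat a$ and then acts myopically. Let $R'=(a,R)$ list the other channels. We must show that

$$H=\langle b,R'\rangle-p(b)S\langle o,R'\rangle-Z\langle bM,R'\rangle\succeq_T0.$$

*Case 1: $f(\hat b)\le\hat a$.* After either outcome on $b$, selecting $a$ is myopic. By $\mathrm P(T-1)$, the myopic law is $\succeq_T$ the law of selecting $a$, then $b$, and then acting myopically. Subtracting the expansions for the two orders gives

$$H\succeq_T(SZ-ZS)\big(p(a)\langle bM,o,R\rangle-p(b)\langle aM,o,R\rangle\big).$$

The right side is $\succeq0$ by (9) and Lemma 2.

*Case 2: $f(\hat b)>\hat a$.* Then $\hat b<x^*$. For every $r$ in $R'$, we have $f(\hat r)\ge f^2(\hat b)\ge\hat b$ by (6). Thus $(b;R')$ is low. Since $bM$ has the largest belief in $(bM,R')$, we may expand $\langle bM,R'\rangle$ by (7). This yields

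$$H=\alpha ZH+X(b;R')+Z^2\big(\alpha\langle bM,R'\rangle+\beta\langle b,R'\rangle-\langle bM^2,R'\rangle\big). \tag{14}$$

The first term is $\succeq_T0$ by $\mathrm P(T-1)$, and the second by $\mathrm Q(T)$. For the third, take a myopic tree for $(bM^2,R')$. Its law is linear in the first vector, and $bM^2=\alpha\,bM+\beta\,b$. Applying $\mathrm P(T-1)$ to each summand shows that the expression in parentheses is $\succeq_{T-1}0$.

Hence $\mathrm P(T)$ holds, and the induction is complete. □

### C. Proof of Theorem 3

As in Appendix A, the law of the rule does not depend on ties, and it suffices to consider a first-slot deviation. Let the smallest counter among the other channels be $i$. For $j\ge i$, define $D(j)$ as in Appendix A, with channel 2 at counter $j$. Then $D(i)=0$.

Let $h_j=g(j)/\sum_{k\ge j}g(k)$. From counter $j$, the probability of exactly $k$ further failures before an ACK is $h_j\,g(j+k)/g(j)$.

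For $j>i$, construct $\sigma_A$ and $\sigma_B$ with channel 2 assigned the nominal initial counter $j-\tfrac12$. These trees are valid for both $j-1$ and $j$. Let $D^{(k)}$ be the difference of their values, given that channel 2 starts with exactly $k$ failures. Then

$$\frac{D(j)}{h_j}-\frac{D(j-1)}{h_{j-1}}=\sum_{k\ge0}\left(\frac{g(j+k)}{g(j)}-\frac{g(j-1+k)}{g(j-1)}\right)D^{(k)}.$$

The coefficients are nonnegative by log-convexity, and the coefficient for $k=0$ vanishes. For $k\ge1$, the first outcome of channel 2 is a failure, which lowers its priority. The coupling in Case 1 of Appendix A therefore gives $D^{(k)}\ge0$. It follows that $D(j)\ge0$ for all $j\ge i$. □
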